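\documentclass[11pt]{article}
\usepackage{amssymb, amsmath}
\usepackage[margin=1in]{geometry}
\newcommand{\eq}{\triangleq}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rt}{R_{\mathrm{Thr}}}
\newcommand{\Rc}{R_{\mathrm{Cnt}}}
\newcommand{\Prep}{P_{\mathrm{rep}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\head}[1]{\par\medskip\textbf{#1.}\quad}

\begin{document}

\begin{center}
{\Large\bf Threshold Disjunctive Codes: Improved Constants\\[3pt]
and the Asymptotically Exact Rate for Small Thresholds}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

{\bf Abstract.}\quad
A threshold disjunctive $s$-code is a system of $N$ non-adaptive group tests in which more than $T=\lfloor\tau N\rfloor$ tests are positive exactly when there are more than $s$ defectives. D'yachkov, Vorobyev, Polyanskii and Shchukin proved that, as $s\to\infty$, the optimal rate of such codes is at least $(1/4+o(1))s^{-3}\log_2e$. We raise the constant $1/4$ to $0.3238\ldots$ and show that it cannot be raised above $3/2$. For codes of constant weight $w$ with $T=sw$, which are the codes giving our lower bound, it cannot be raised above $0.457\ldots$. We also find how the rate depends on the threshold. As $s\tau\to0$, the rate equals $(1+o(1))\frac{\tau}{s^2}\log_2\frac1{s\tau}$ uniformly in $s\ge2$, so random constant-weight codes are asymptotically optimal in this range. For all $s\ge2$ and $\tau\le1/2$, the rate is determined up to an absolute constant factor.

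\section{Notations, Definitions and Statement of Results}

Let $N$, $T$, $s$, $t$ be integers with $0<T<N$ and $2\le s<t$. We write $\eq$ for equality by definition and put $[N]\eq\{1,\dots,N\}$. A \textit{code} $X$ of length $N$ and size $t$ is a set of $t$ binary columns $x=(x_1,\dots,x_N)$, called \textit{codewords}. A codeword is identified with its support in the set of \textit{rows} $[N]$, so that the disjunctive sum of codewords is their union. In group testing, rows are tests, codewords are elements, and the union of the defective codewords is the set of positive tests.

\head{Definition 1}\cite{dvps}. A code is a \textit{threshold disjunctive $s$-code} with threshold $T$, or an \textit{$s^T$-code}, if every union of at most $s$ codewords has size $\le T$ and every union of $s+1$ distinct codewords has size $>T$.

\medskip
Such a code is \textit{disjunctive} in the sense of~\cite{ks}: no codeword lies in the union of at most $s$ others. If $t(N,s,T)$ is the largest size of an $s^T$-code of length $N$, the rates are
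$$
R^\tau(s)\eq\varlimsup_{N\to\infty}\frac{\log_2t(N,s,\lfloor\tau N\rfloor)}{N},
\qquad \Rt(s)\eq\sup_{0<\tau<1}R^\tau(s).
$$
Appending a row of ones increases both $N$ and $T$ by one. In this way an $s^T$-code with $T\le\tau N$ can be \textit{padded} to an $s^{\lfloor\tau N'\rfloor}$-code of length $N'=\lfloor(N-T)/(1-\tau)\rfloor\le N/(1-\tau)$.

\head{Definition 2} A \textit{counting $s$-code} is an $s^T$-code in which all codewords have the same weight $w$ and $T=sw$. The rate $\Rc(s)$ of counting $s$-codes is defined as above, with $w$ arbitrary.

\medskip
In a counting code, a union $U$ of $j\le s+1$ distinct codewords satisfies $\lceil|U|/w\rceil=j$, which explains the name. The explicit codes of~\cite[Section~2]{dvps} belong to this class. Put
$$
\kappa\eq\max_{0<\mu<1}2\mu(\mu-1-\ln\mu)=0.3238\ldots,\qquad
\kappa'\eq\max_{\beta>0}\frac{\beta^3\big((\beta-2)e^\beta+\beta+2\big)}{\big((\beta-1)e^\beta+1\big)^2}=0.457\ldots.
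$$
Numerically, the maxima are attained near $\mu=0.2032$ and $\beta=2.15$. Theorems 1, 2 and 4 show that, as $s\to\infty$,
\begin{equation}\label{main1}
\kappa-o(1)\le\frac{s^3\Rt(s)}{\log_2e}\le\frac32+o(1),\qquad
\kappa-o(1)\le\frac{s^3\Rc(s)}{\log_2e}\le\kappa'+o(1).
\end{equation}
Theorem 3 shows that, uniformly in $s\ge2$,
\begin{equation}\label{main2}
R^\tau(s)=(1+o(1))\,\frac{\tau}{s^2}\log_2\frac1{s\tau},\qquad s\tau\to0.
\end{equation}

\head{Remark 1} The lower bound of~\cite{dvps} is the first inequality of~\eqref{main1} with $1/4$ in place of $\kappa$. The later papers~\cite{dvps2,dpsv} obtain the same constant $1/4$ for the error exponent of the threshold rule. In the other direction, \cite{dvps} quotes from De Bonis~\cite{bonis} the bound
$$
R^\tau(s)\le\frac{\tau}{\lfloor s/2\rfloor^2+\lfloor s/2\rfloor}\log_2\frac{es(s+2)}{4\tau}.
$$
For $s\to\infty$ it exceeds~\eqref{main2} by a factor of at least $4-o(1)$, and by an unbounded factor if $s\tau=s^{-o(1)}$. The hypothesis $\Rt(s)=O(s^{-3}\log s)$ of~\cite{dvps} follows from~\eqref{main1}. Our concern is with the leading constants and the dependence on $\tau$, which the order of $\Rt(s)$ does not determine.

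\head{Remark 2} The upper bounds use several known ideas. Choosing codewords one by one from nested neighbourhoods is the standard way to count cliques in locally dense graphs~\cite{knrs}; for doubly nonnegative kernels see~\cite{sid}. Polyanskiy~\cite{pol} passes from a polynomial estimate for pairs of codewords to larger configurations in his bound on the list-decoding radius. Our estimate for pairs rests on Sidelnikov's inequality~\cite{sidel} and Sinkhorn's scaling~\cite{sink}. What we add is a way to combine these tools, in Lemmas 1 and 5, that loses only a factor $1+o(1)$ and needs no regularity of the rows.

\medskip
Section 2 contains the lower bound. Section 3 constructs the ensemble of dependent codewords from which the upper bounds are derived in Section 4.

\section{Random Coding Bounds}

We use the constant-weight ensemble of~\cite{dvps}, but at the boundary point $T=sw$, where the condition on unions of $s$ codewords holds automatically. This point is a limiting case of the variational bound in~\cite[Theorem~1]{dvps}, and the numerical optima for $s\le8$ in~\cite{dvps2} lie at or near it. The asymptotic analysis in~\cite{dvps} does not include it.

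\head{Theorem 1} \textit{Let $s\ge2$, $0<\mu<1$ and $\tau=2\mu/(s+1)$. Then
$$
\min\{R^\tau(s),\Rc(s)\}\ge\frac{\tau}{s^2}(\mu-1-\ln\mu)\log_2e .
$$
In particular, for every $s\ge2$, both $\Rt(s)$ and $\Rc(s)$ are at least $\dfrac{\kappa\log_2e}{s^2(s+1)}$.}

\head{Proof} Take one of the infinitely many $N$ for which $\lfloor\tau N\rfloor=sw$ with an integer $w$, and choose codewords independently and uniformly among the $w$-subsets of $[N]$. For a fixed set $U$ with $|U|\le jw$ and for $u>0$,
$$
\E(1+u)^{|x\cap U|}=\sum_ku^k\binom wk\binom{|U|}k\Big/\binom Nk\le(1+uj\tau/s)^w\le e^{uwj\tau/s}.
$$
For $s+1$ codewords, let $D$ be $(s+1)w$ minus the size of their union. It is the sum of the overlaps of each codeword with the union of its predecessors, so $\E(1+u)^D\le e^{u\mu w}$. Taking $1+u=1/\mu$ gives
$$
\Pr\{D\ge w\}\le P\eq e^{-w(\mu-1-\ln\mu)}.
$$
Among $t=\lfloor P^{-1/s}\rfloor$ random codewords, the expected number of $(s+1)$-subsets with $D\ge w$ is at most $t^{s+1}P/(s+1)!\le t/2$. Deleting one codeword from each such subset leaves, for some outcome, a counting $s$-code of size at least $t/2$. $\quad\square$

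\section{Ensemble of Dependent Codewords}

Given a large code, we shall choose $s+1$ random codewords that overlap more than independent ones do, but are still distinct with high probability. Throughout, $1/\e\ge100$ is an integer and $0<\eta\le1/2$ is a parameter.

A \textit{kernel} on a finite set is a real symmetric matrix indexed by that set. It is \textit{doubly nonnegative} if it is positive semidefinite and has nonnegative entries. For a distribution $\nu$ and a kernel $F$, put $\av F_\nu\eq\sum_{x,y}\nu(x)\nu(y)F(x,y)$. Products and functions of kernels are taken entrywise, $a_+\eq\max\{a,0\}$, and $0\ln0\eq0$. The function
$$
g(h)\eq h\,(h^\eta-1)_+/\eta,\qquad h\ge0,
$$
is convex and nondecreasing, and $g(h)\le h^2$.

\head{Definition 3} Let $\nu$ be a strictly positive probability distribution on $X$. A \textit{partial coupling of cost $c$} for $\nu$ is a doubly nonnegative kernel $H$ such that, for every $y\in X$,
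$$
\sum_x\nu(x)H(x,y)\le1,\qquad G_H(y)\eq\sum_x\nu(x)g(H(x,y))\le c.
$$
It is a \textit{coupling} if all its entries are positive and the first sum always equals $1$.

\medskip
The kernel $H\equiv1$ is a coupling of cost $0$. A partial coupling $H$ of cost $c\ge\e^{-4}$ can be \textit{completed} to a coupling of cost $c$ by putting
\begin{equation}\label{complete}
H'(x,y)\eq(1-\e)H(x,y)+\frac{u(x)u(y)}{\sum_{x'}\nu(x')u(x')},\qquad
u(y)\eq1-(1-\e)\sum_x\nu(x)H(x,y).
\end{equation}
Indeed, $\e\le u\le1$, so $g(H')\le(1-\e)g(H)+\e g(\e^{-2})\le(1-\e)g(H)+\e c$. For every positive semidefinite kernel $F$ we have $\av{H'F}_\nu\ge(1-\e)\av{HF}_\nu$.

\head{Definition 4} Let $z,c,M>0$. A kernel $Z$ on a set $\Y$ is \textit{$(z,c,M)$-admissible} if for every $\theta\in[c/z,\,c/(\e z)]$ there is a doubly nonnegative kernel $K\le e^M$ on $\Y$ such that every probability distribution $\rho$ on $\Y$ satisfies
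\begin{equation}\label{adm}
\av K_\rho\ge1,\qquad\av{K\ln K}_\rho\le\av{K\,(c+\theta(Z-z))}_\rho .
\end{equation}

\head{Lemma 1} \textit{Let $Z$ be $(z,c,M)$-admissible on $\Y\subseteq X$, and let $\eta M\le\e$. For every strictly positive distribution $\nu$ on $X$ there is a partial coupling $H$ of cost $(1+\e)c$, vanishing outside $\Y\times\Y$, with}
\begin{equation}\label{gain}
\av{HZ}_\nu\ge z\Big((1-\e)\nu(\Y)-\frac5{\e c}\Big).
\end{equation}

\head{Proof} First fix a nonempty $\Y'\subseteq\Y$, a value of $\theta$ and its kernel $K$. Since $K\ge0$ and $K(x,x)\ge1$, the function
$$
\frac12\sum_{x,y\in\Y'}\nu(x)\nu(y)f(x)f(y)K(x,y)-\sum_{x\in\Y'}\nu(x)\ln f(x)
$$
attains its minimum over positive $f$. For a minimizer, put $H(x,y)\eq f(x)f(y)K(x,y)$ on $\Y'\times\Y'$ and $H\eq0$ elsewhere. This kernel is doubly nonnegative, and stationarity gives $\sum_x\nu(x)H(x,y)=1$ for $y\in\Y'$. Applying~\eqref{adm} with $\rho$ proportional to $\nu f$, we obtain
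$$
\Big(\sum_{x\in\Y'}\nu(x)f(x)\Big)^2\le\av H_\nu\le1,\qquad
\av{H\ln K}_\nu\le(c-\theta z)\nu(\Y')+\theta\av{HZ}_\nu .
$$
Let $F(x,y)\eq f(x)+f(y)$, so that $\av{HF}_\nu\le2$. The inequality of means gives $H^\eta\le K^\eta(1+\eta F)$. Since $\eta\ln K\le\e$, it follows that
$$
g(H)\le(1+\e)H(\ln K)_++2HF .
$$
Also $H(\ln K)_+\le H\ln K+f(x)f(y)$, because $-K\ln K\le1$. Hence $\av{g(H)}_\nu\le(1+\e)(\av{H\ln K}_\nu+5)$, and
\begin{equation}\label{block}
\av{HZ}_\nu-\frac{\av{g(H)}_\nu}{\theta(1+\e)}\ge\Big(z-\frac c\theta\Big)\nu(\Y')-\frac5\theta .
\end{equation}

To bound the cost at each $y$ separately, introduce multipliers $\xi:\Y\to[0,\infty)$ and put
$$
\Phi(H,\xi)\eq\av{HZ}_\nu+\sum_{y\in\Y}\nu(y)\xi(y)\Big(c-\frac{G_H(y)}{1+\e}\Big).
$$
Here $H$ ranges over the compact convex set of doubly nonnegative kernels that vanish outside $\Y\times\Y$ and satisfy $\sum_x\nu(x)H(x,y)\le1$ for all $y$.

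Given $\xi$, let $\xi_j\eq j\e z/c$ and $\Y_j\eq\{y:\xi_{j-1}\le\xi(y)<\xi_j\}$ for $1\le j\le1/\e$. Let $H$ be the sum of the kernels constructed above for the nonempty sets $\Y'=\Y_j$ with $\theta=1/\xi_j$. By~\eqref{block}, the set $\Y_j$ contributes to $\Phi(H,\xi)$ at least
$$
(z-c\xi_j+c\xi_{j-1})\nu(\Y_j)-5\xi_j\ge(1-\e)z\,\nu(\Y_j)-5z/c .
$$
Each remaining $y\in\Y$ contributes $\nu(y)\xi(y)c\ge z\nu(y)$. Thus $\Phi(H,\xi)$ is at least the right-hand side of~\eqref{gain}.

The function $\Phi$ is continuous, concave in $H$ and affine in $\xi$, so $\max_H\inf_\xi\Phi=\inf_\xi\max_H\Phi$ by the minimax theorem~\cite{sion}. Therefore one kernel $H$ satisfies this bound for all $\xi$. The choice $\xi=0$ gives~\eqref{gain}, and $\xi(y)\to\infty$ gives $G_H(y)\le(1+\e)c$. $\quad\square$

\medskip
We apply Lemma 1 to vectors and to sparse sets. In both cases $\nu$ is any strictly positive distribution on $X$.

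\head{Lemma 2} \textit{Let $0<z\le\e^6$, $n\ge n_0(\e,z)$, $M\eq2\e^{-6}nz^2\ln(1/z)$ and $\eta M\le\e$. For every map $v:X\to\mathbb R^n$ with $\|v(x)\|^2\le n$ there is a coupling $H$ of cost $(1+3\e)nz^2/2$ such that
$$
\av{H(x,y)\;v(x)\cdot v(y)}_\nu\ge(1-2\e)z\sum_x\nu(x)\|v(x)\|^2-O(\sqrt n).
$$
The implied constant depends only on $\e$ and $z$.}

\head{Proof} Put $c\eq(1+\e)nz^2/2$. We first show that the Gram matrix $Z$ of any family of unit vectors in $\mathbb R^n$ is $(z,c,M)$-admissible. All powers $Z^j$ are positive semidefinite, so $\av{Z^j}_\rho\ge0$. Sidelnikov's inequality (\cite{sidel}; see~\cite{tan} for arbitrary distributions) states that
$$
\av{Z^{2l}}_\rho\ge\frac{1\cdot3\cdots(2l-1)}{n(n+2)\cdots(n+2l-2)}.
$$
Write $\theta=\zeta n$, so that $z/2\le\zeta\le z/\e$, and define
$$
l\eq\lceil\zeta^2n/2\rceil,\quad k\eq2l\e^{-4},\quad b\eq k/\theta,\quad
\Lambda\eq(1-3\e^4)\zeta^2n/2,\quad K\eq e^{-\Lambda}(1+Z/b)^k .
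$$
Since $k$ is an even integer, $K$ is doubly nonnegative. For large $n$ we have $2z\le b<1$ and $\ln K\le k\ln(2/b)\le M$. Keeping only the term of degree $2l$ in the binomial expansion,
$$
\av{(1+Z/b)^k}_\rho\ge\frac1{l!}\left(\frac{\theta^2(1-\e^4)^2}{2(n+2l)}\right)^l\ge e^\Lambda ,
$$
where the last step uses Stirling's formula and $\zeta^2\le\e^{10}$. This is the first condition in~\eqref{adm}.

For the second, the inequality $\ln a\le a-1$ gives
$$
\ln K\le\theta Z-\Lambda+2\theta\,\one\{Z<-b\}.
$$
If $Z<-b$, then $(b+Z)^k\le(1-b)^kZ^k$. Moreover, $\av{Z^k}_\rho\le\av{(b+Z)^k}_\rho$. Hence $\av{K\one\{Z<-b\}}_\rho\le(1-b)^k\av K_\rho$. Finally, $\theta z-\Lambda\le(1+3\e^2)nz^2/2$, and $2\theta(1-b)^k\to0$ uniformly in $\zeta$ as $n\to\infty$. This proves admissibility.

Now let $\Y_a\eq\{x:a\le\|v(x)\|<a+1\}$ for integers $1\le a\le\sqrt n$, and let $Z$ be the Gram matrix of the normalized vectors. On $\Y_a$ we have $v(x)\cdot v(y)=a^2Z(x,y)+O(\sqrt n)$. The sum $H$ of the partial couplings given by Lemma 1 for the disjoint sets $\Y_a$ has cost $(1+\e)c$ and satisfies
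$$
\av{H\,v(x)\cdot v(y)}_\nu\ge\sum_aa^2z\Big((1-\e)\nu(\Y_a)-\frac5{\e c}\Big)-O(\sqrt n)
\ge(1-\e)z\sum_x\nu(x)\|v(x)\|^2-O(\sqrt n).
$$
It remains to apply the completion~\eqref{complete}. $\quad\square$

\medskip
Put $\varphi(\beta)\eq(\beta-1)e^\beta+1=\max_\theta\,(\theta e^\beta-e^\theta+1)$.

\head{Lemma 3} \textit{There is a constant $C_\e$ with the following property. Let $w\in[N]$ and $z_0\eq w^2/N$, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $z$ is an integer, $z_0\le z\le w$, $\;c=z\ln(e^2z/z_0)$ and $M=z\ln(eN/w)$;
\item[(b)] $\min\{z_0,N/w\}\ge C_\e$, $\;z=z_0e^\beta$ with $0\le\beta\le1/\e$, $\;c=z_0(\varphi(\beta)+\e)$ and $M=C_\e z_0\ln(eN/w)$.
\end{itemize}
Let $c\ge\e^{-4}$ and $\eta M\le\e$. Then for any sets $A(x)\subseteq[N]$, $x\in X$, there is a coupling $H$ of cost $(1+\e)c$ with}
$$
\av{H(x,y)\,|A(x)\cap A(y)|}_\nu\ge z\big(\nu\{x:|A(x)|\ge w\}-3\e\big).
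$$

\head{Proof} On $\Y\eq\{x:|A(x)|\ge w\}$, shrink each $A(x)$ to a set of size $w$, and let $Z(x,y)$ be the size of the intersection of the shrunken sets. By Lemma 1 and~\eqref{complete}, it suffices to show that $Z$ is $(z,c,M)$-admissible. For $1\le k\le w$, put
$$
K\eq\binom Zk\binom Nk\binom wk^{-2}\le(eN/w)^k .
$$
The kernel $\binom Zk$ is the Gram matrix of binary vectors of length $\binom Nk$ and weight $\binom wk$. So $K$ is doubly nonnegative, and $\av K_\rho\ge1$ by the Cauchy--Schwarz inequality.

In case (a), take $k=z$. If $K>0$, then $Z\ge z$ and
$$
\ln K\le Z+z\ln(ez/z_0)=c+(Z-z)\le c+\theta(Z-z),
$$
because $\theta\ge c/z\ge1$.

In case (b), $\theta$ lies in a compact subinterval of $(0,\infty)$ depending only on $\e$. Take $u\eq e^\theta-1$ and $k\eq\lceil uz_0\rceil$. Then $u^k\binom Zk\le e^{\theta Z}$. If $C_\e$ is large enough, then $k\le C_\e z_0$, the ratio $k/w$ is small, and
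$$
u^k\binom wk^2\Big/\binom Nk\ge\frac{(uz_0)^k}{k!}\Big(1-\frac kw\Big)^{2k}\ge e^{(u-\e)z_0}.
$$
Thus $\ln K\le\theta(Z-z)+z_0(\theta e^\beta-e^\theta+1+\e)\le\theta(Z-z)+c$. $\quad\square$

\medskip
From now on $X$ is an $s^T$-code of length $N$ and size $t$. Let $p_r$ be the fraction of codewords containing the row $r$, and put
$$
\lambda_r\eq(1-p_r)^s,\qquad\gamma(I)\eq\sum_{r\in I}\lambda_rp_r\quad(I\subseteq[N]),\qquad\gamma\eq\gamma([N]).
$$
Thus $\gamma$ is the mean number of rows that a random codeword adds to the union of $s$ independent random codewords.

\head{Lemma 4} \textit{We have $\sum_r(1-\lambda_r)\le T$ and $\gamma\le T/s$. If $\gamma<T/s^{10}$, then}
$$
\ln\frac ts\le\frac T{s^5}\ln\frac{es^5N}T .
$$

\head{Proof} The first sum is the mean size of the union of $s$ independent uniform codewords. The second claim follows from $1-\lambda_r\ge sp_r\lambda_r$.

For the third, let $\gamma'\eq\sum_rp_r(1-p_r)^{s-1}$. By the Cauchy--Schwarz inequality, $\gamma'^2\le\gamma\sum_rp_r\le\gamma T$, so $\gamma'<T/s^5$. Hence for some union $U$ of at most $s-1$ codewords, the mean of $|x\setminus U|$ over $x\in X$ is below $T/s^5$. Since $X$ is disjunctive, only the codewords forming $U$ can share a value of $x\setminus U$ with another codeword. So for a uniform $x$, the entropy of $x\setminus U$ is at least $\ln(t/s)$. By subadditivity and concavity, a random subset of $[N]$ with mean size at most $a\le N$ has entropy at most $a\ln(eN/a)$. $\quad\square$

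\head{Definition 5} An \textit{ensemble with costs $c_1,\dots,c_s$} is a random sequence of codewords $y^1,\dots,y^{s+1}$ generated as follows. Let $\nu_0$ be uniform on $X$. At step $i=1,\dots,s$, select a coupling $H_i$ of cost $c_i$ for $\nu_{i-1}$, as a function of $y^1,\dots,y^{i-1}$. Then draw $y^i$ from $\nu_{i-1}$ and put $\nu_i(y)\eq\nu_{i-1}(y)H_i(y^i,y)$. Finally, draw $y^{s+1}$ from $\nu_s$.

\medskip
The sequence $\nu_i$ is a martingale. Therefore, given $y^1,\dots,y^i$, every later codeword has distribution $\nu_i$. In particular, each $y^i$ is uniform on $X$. Given $y^1,\dots,y^{i-1}$, the pair $(y^i,y^{i+1})$ has distribution $\nu_{i-1}(x)\nu_{i-1}(y)H_i(x,y)$.

Let $U_i\eq y^1\cup\dots\cup y^i$ and $U_0\eq\varnothing$, and let $\Prep$ be the probability that two of the $s+1$ codewords coincide. Define
$$
P_i(r)\eq\Pr\{r\notin U_i\},\qquad\pi_i(r)\eq\Pr\{r\in y^i\mid r\notin U_{i-1}\},
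$$
$$
\Delta_i(r)\eq\E\big[\one\{r\notin U_{i-1}\}(y^i_r-\pi_i(r))(y^{i+1}_r-\pi_i(r))\big],\qquad
\delta_i\eq\sum_r\lambda_r\big(\pi_i(r)-\pi_{i+1}(r)\big).
$$
Rows with $p_r=1$ are always covered and have $\lambda_r=0$; we omit them wherever these quantities occur. The numbers $P_i(r)$ and $\pi_i(r)$ depend only on the rules for $H_1,\dots,H_{i-1}$, so they may be used in selecting $H_i$.

\head{Lemma 5} \textit{If $\sum_ic_i\le\ln t$, then
\begin{equation}\label{rep}
\Prep\le s^2\exp\Big\{-\frac\eta2\Big(\ln t-\sum_ic_i\Big)\Big\}.
\end{equation}
For any costs and $1\le i\le s$, we have $P_i(r)\ge\lambda_r$ and $\pi_i(r)-\pi_{i+1}(r)=\Delta_i(r)/P_i(r)\ge0$. Moreover,}
\begin{equation}\label{key}
\sum_{i=1}^s(s+1-i)\,\delta_i\le\gamma+T\Prep .
\end{equation}

\head{Proof} Since $h^{1+\eta}\le h+\eta g(h)$, step $i$ multiplies the expectation of $\sum_y\nu(y)^{1+\eta}$ by at most $1+\eta c_i$. Thus
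$$
\Psi_i\eq\E\sum_y\nu_i(y)^{1+\eta}\le\exp\Big\{-\eta\Big(\ln t-\sum_jc_j\Big)\Big\}.
$$
For $j>i$ we have $\Pr\{y^j=y^i\}=\E\,\nu_i(y^i)\le\Psi_i^{1/(1+\eta)}$. A union bound gives~\eqref{rep}.

Fix a row $r$ and drop it from the notation. Since $H_i$ is positive semidefinite, $\Delta_i\ge0$. Given $r\notin U_{i-1}$, both $y^i_r$ and $y^{i+1}_r$ have mean $\pi_i$, so
$$
P_{i+1}=P_{i-1}(1-\pi_i)^2+\Delta_i=P_i(1-\pi_i)+\Delta_i .
$$
By induction, $P_i\ge(1-p)^i>0$ and $\pi_{i+1}=\pi_i-\Delta_i/P_i\le p$. Consequently
$$
P_{s+1}=\prod_{j=1}^{s+1}\big(1-p+(p-\pi_j)\big)\ge(1-p)^{s+1}+\lambda\sum_{j=1}^{s+1}(p-\pi_j).
$$
Summing over $r$ and using Lemma 4, we get
$$
N-\E|U_{s+1}|\ge N-T-\gamma+\sum_i(s+1-i)\delta_i .
$$
By Definition 1, $\E|U_{s+1}|\ge T(1-\Prep)$. This proves~\eqref{key}. $\quad\square$

\section{Upper Bounds}

In this section $\e$ is fixed first, then $s$ and $\tau$ are chosen, and $N\to\infty$ last.

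\head{Lemma 6} \textit{Let $0<\alpha\le1$, $s\ge s_0(\alpha,\e)$, $0<\tau<1$ and $T=\lfloor\tau N\rfloor$, with $N$ sufficiently large. Suppose that $\gamma\ge T/s^{10}$, and that $\gamma(I)\ge\alpha\gamma$ for a set $I$ of at most $n$ rows, where $T\le n\le N$. Then, with an absolute implied constant,}
$$
\ln t\le(1+O(\e))\frac{3n}{2\alpha^2s^3}.
$$

\head{Proof} Put
$$
z_i\eq\frac{3(1+5\e)(s+1-i)}{\alpha s^3},\qquad\eta\eq\frac{s^{7/2}}n .
$$
At step $i$, take the coupling of Lemma 2 with $z=z_i$ for the vectors with coordinates
$$
v_r(x)\eq\sqrt{\lambda_r/P_i(r)}\;\one\{r\notin U_{i-1}\}\,(x_r-\pi_i(r)),\qquad r\in I,
$$
extended by zeros to $\mathbb R^n$. The lemma applies for large $s$, because $|v_r|\le1$ by Lemma 5 and $\eta M=O_{\alpha,\e}(s^{-1/2}\ln s)$. The total cost is
$$
\sum_ic_i=(1+3\e)\frac n2\sum_iz_i^2=(1+O(\e))\frac{3n}{2\alpha^2s^3}.
$$
Suppose that $\ln t\ge\sum_ic_i+\e n/s^3$. Then~\eqref{rep} gives $\Prep\le s^2e^{-\e\sqrt s/2}$, so $T\Prep\le\e\gamma$ for large $s$.

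Let $\Gamma_i\eq\sum_{r\in I}\lambda_r\pi_i(r)$, so that $\Gamma_1\ge\alpha\gamma$. The identity $P_i=P_{i-1}(1-\pi_i)$ and Lemma 5 give
$$
\E\|v(y^i)\|^2=\Gamma_i,\qquad\E\,v(y^i)\cdot v(y^{i+1})=\Gamma_i-\Gamma_{i+1}.
$$
By Lemma 2, $\Gamma_{i+1}\le(1-(1-2\e)z_i)\Gamma_i+o(N)$. Since $\sum_iz_i\le\e$ for large $s$, iteration yields
$$
\sum_{i<j}\delta_i\ge\Gamma_1-\Gamma_j\ge(1-3\e)\Gamma_1\sum_{i<j}z_i-o(N).
$$
Sum over $j\le s+1$ and use $\sum_i(s+1-i)^2\ge s^3/3$. This gives
$$
\sum_i(s+1-i)\delta_i\ge(1-3\e)(1+5\e)\gamma-o(N)>(1+\e)\gamma,
$$
contrary to~\eqref{key}. $\quad\square$

\head{Theorem 2} \textit{As $s\to\infty$,}
$$
\Rt(s)\le\frac{3\log_2e}{2s^3}(1+o(1)).
$$

\head{Proof} If $\gamma<T/s^{10}$, then Lemma 4 gives $\ln(t/s)\le Ns^{-5}\ln(es^5)$. Otherwise apply Lemma 6 with $I=[N]$, $n=N$ and $\alpha=1$. Neither bound depends on $\tau$, and $\e$ is arbitrarily small. $\quad\square$

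\head{Theorem 3} \textit{As $s\tau\to0$, uniformly in $s\ge2$,}
$$
R^\tau(s)=\frac{\tau}{s^2}\log_2\frac1{s\tau}\,(1+o(1)).
$$

\head{Proof} Put $\ell\eq\ln(1/(s\tau))$. Theorem 1 gives $R^\tau(s)\ge\tau s^{-2}(\ell-1)\log_2e$, since $\mu\le s\tau$. It remains to prove that
\begin{equation}\label{goal}
\ln t\le(1+O(\e))\,T\ell/s^2
\end{equation}
when $\ell$ is large. By passing to subsequences of pairs $(s,\tau)$, it suffices to treat two cases: $s$ is fixed, or $s\to\infty$.

\smallskip
\textit{Case 1: $s$ is fixed.} We combine the standard passage to a spread subfamily (see~\cite{alwz}) with the own-subset argument of~\cite{eff}. Take a constant-weight subcode of size at least $t/(N+1)$, and let $X_A$ be the set of its codewords containing $A\subseteq[N]$. Choose $A$ to maximize $|X_A|(s/\e)^{|A|}$. Then $|A|\le T$, so $t\le(N+1)(s/\e)^T|X_A|$. Every row outside $A$ lies in at most a fraction $\e/s$ of the codewords of $X_A$.

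Let $w$ be the common size of the sets $x\setminus A$, $x\in X_A$. The union of $s$ independent codewords of $X_A$ has mean size at least $(1-\e)sw$, so $w\le T/((1-\e)s)$. Split each $x\setminus A$ into $s$ parts of size at most $k\eq\lceil T/((1-\e)s^2)\rceil$. As the code is disjunctive, one of the parts lies in no other codeword of $X_A$. Hence $|X_A|\le(eN/k)^k$ and
$$
\ln t\le(1+2\e)\frac T{s^2}\ln\frac{es^2}\tau+T\ln\frac s\e+o(N).
$$
For fixed $s$ and small $\tau$, this implies~\eqref{goal}.

\smallskip
\textit{Case 2: $s$ and $\ell$ are both large in terms of $\e$.} We may assume $\ln t\ge T\ell/s^2$. Then $\gamma\ge T/s^{10}$ by Lemma 4.

We first show that dense rows can be ignored. Let $I\eq\{r:p_r>s^{-2}\}$ and $L\eq[N]\setminus I$. On $I$ we have $1-\lambda_r\ge1/(2s)$, so $|I|\le2sT$. If $\gamma(I)\ge\e\gamma$, then Lemma 6 with $n=2sT$ gives $\ln t=O(\e^{-2}T/s^2)$, which is impossible for large $\ell$. Thus
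\begin{equation}\label{light}
\gamma(I)<\e\gamma,\qquad\lambda_r\ge1-\frac1s\ \text{ for }r\in L,\qquad\sum_{r\in L}p_r\le2\gamma .
\end{equation}

Next, the set $X'\eq\{x\in X:\sum_r\lambda_rx_r<3\gamma/4\}$ has fewer than $\e t$ elements. Otherwise let $p'_r$ be its row densities. By convexity, the mean number of rows left uncovered by $s+1$ independent codewords of $X'$ is
$$
\sum_r(1-p'_r)^{s+1}\ge\sum_r(1-p_r)^{s+1}+(s+1)\sum_r\lambda_r(p_r-p'_r)\ge N-T-\gamma+\frac{s+1}4\gamma .
$$
But Definition 1 bounds this mean by $N-T+Ts^2/(\e t)=N-T+o(1)$.

Now put
$$
m\eq\lceil\e s\rceil,\qquad w\eq\lceil\gamma/4\rceil,\qquad z\eq\Big\lceil\frac{(1+20\e)\gamma}{sm}\Big\rceil,\qquad\eta\eq\frac{s^{5/2}}{T\ell}.
$$
At the steps $i\le m$, take the coupling of Lemma 3(a) for the sets $A_i(x)\eq(x\cap L)\setminus U_{i-1}$. At the other steps take $H_i\equiv1$. We use $\gamma\le T/s\le N/s^2$ and the fact that $a\ln(B/a)$ increases for $a\le B/e$. They give $w^2/N\le z\le w$ and
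$$
M\le\frac{2\gamma}{\e s^2}\ln\frac{4eN}\gamma=O_\e\Big(\frac{T\ell\ln s}{s^3}\Big),\qquad
\sum_ic_i\le(1+O(\e))\frac\gamma s\ln\frac{240N}{\e s^2\gamma}\le(1+O(\e))\frac{T\ell}{s^2}.
$$
In particular $\eta M\le\e$, as the lemma requires. To prove~\eqref{goal}, suppose that $\ln t\ge\sum_ic_i+\e T\ell/s^2$. Then~\eqref{rep} gives $\Prep\le s^2e^{-\e\sqrt s/2}$, and~\eqref{key} becomes
\begin{equation}\label{key2}
\sum_i(s+1-i)\delta_i\le(1+\e)\gamma .
\end{equation}
It follows that $\sum_{i\le m}\delta_i\le4\gamma/s$. So for $i\le m$, Lemma 5 and~\eqref{light} yield
$$
\E|y^i\cap L\cap U_{i-1}|\le\sum_{r\in L}\big(p_r-\lambda_r\pi_i(r)\big)\le\frac{2\gamma}s+\sum_{j<i}\delta_j\le\e\gamma .
$$
Observe that
$$
|A_i(y^i)|\ge\sum_r\lambda_ry^i_r-\sum_{r\in I}\lambda_ry^i_r-|y^i\cap L\cap U_{i-1}| .
$$
As $y^i$ is uniform, the first term is at least $3\gamma/4$ with probability at least $1-\e$. The two subtracted terms have total mean at most $2\e\gamma$. By Markov's inequality, $\Pr\{|A_i(y^i)|\ge w\}\ge1-5\e$. Lemma 3 now gives
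$$
\sum_{r\in L}\Delta_i(r)=\E|A_i(y^i)\cap A_i(y^{i+1})|-\sum_{r\in L}P_{i-1}(r)\pi_i(r)^2
\ge(1-8\e)z-\frac{2\gamma}{s^2}\ge(1-12\e)z .
$$
Hence $\delta_i\ge(1-13\e)z$ for $i\le m$. The left-hand side of~\eqref{key2} is then at least $(1-14\e)(1+20\e)\gamma>(1+\e)\gamma$, a contradiction. $\quad\square$

\head{Corollary} \textit{There are absolute constants $C_1,C_2>0$ such that, for all $s\ge2$ and $0<\tau\le1/2$,}
$$
C_1\frac\tau{s^2}\log_2\Big(1+\frac1{s\tau}\Big)\le R^\tau(s)\le C_2\frac\tau{s^2}\log_2\Big(1+\frac1{s\tau}\Big).
$$

\head{Proof} By Theorem 3, the claim holds for $s\tau\le a$, where $a>0$ is an absolute constant. For $s\tau>a$, both sides are of order $s^{-3}$. The upper bound then follows from Theorem 2 and $R^\tau(s)\le1$. The lower bound follows by padding, which gives $R^\tau(s)\ge R^{a/s}(s)/2$. $\quad\square$

\head{Theorem 4} \textit{As $s\to\infty$, the rate of counting $s$-codes satisfies}
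$$
\Rc(s)\le\frac{\kappa'\log_2e}{s^3}(1+o(1)).
$$

\head{Proof} Suppose that, for some $\sigma>0$ and infinitely many $s$, there are arbitrarily long counting $s$-codes with $\ln t\ge(\kappa'+3\sigma)N/s^3$. Let $w$ be their weight. Passing to subsequences, we may assume that $s^2w/N\to d_s$ as $N\to\infty$, and that $d_s\to d\in[0,\infty]$ as $s\to\infty$.

If $d=0$, pad the codes to $\tau=(d_s+1/s)/s$. Theorem 3 shows that their rate is $o(s^{-3})$, a contradiction. So $d>0$. Next, $s+1$ independent uniform codewords are distinct with probability $1-o(1)$. By concavity of $1-(1-p)^{s+1}$, the number $Q\eq d_s/s^2$ therefore satisfies $(1-(1-Q)^{s+1})/Q\ge s$. The left-hand side decreases in $Q$, and at $Q=d'/s^2$ with $d'$ fixed it equals $s+1-d'/2+o(1)$. Hence $d\le2$.

There is thus a $\beta_0\ge0$ with $d\int_0^1ue^{\beta_0u}\,du=1$. For $\beta>0$,
$$
\int_0^1ue^{\beta u}\,du=\frac{\varphi(\beta)}{\beta^2},\qquad
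\int_0^1\varphi(\beta u)\,du=\frac{(\beta-2)e^\beta+\beta+2}\beta ,
$$
so $d^2\int_0^1\varphi(\beta_0u)\,du\le\kappa'$. Fix $\beta>\beta_0$ so close to $\beta_0$ that
\begin{equation}\label{beta}
d\int_0^1ue^{\beta u}\,du>1,\qquad d^2\int_0^1\varphi(\beta u)\,du\le\kappa'+\sigma .
\end{equation}
Take $\e$ small in terms of $d$, $\beta$ and $\sigma$, and then take $s$ large. The implied constants below may depend on $d$, $\beta$ and $\sigma$.

Put $w'\eq\lceil(1-\e)w\rceil$, $\beta_i\eq\beta(s+1-i)/s$ and $\eta\eq s^{7/2}/N$. At step $i$, take the coupling of Lemma 3(b) with parameters $w'$ and $\beta_i$ for the sets $x\setminus U_{i-1}$. Here
$$
z_0=w'^2/N=(1+O(\e))\,d^2N/s^4,\qquad\eta M=O_\e(s^{-1/2}\ln s).
$$
By~\eqref{beta}, the total cost $(1+\e)z_0\sum_i(\varphi(\beta_i)+\e)$ is at most $(\kappa'+2\sigma)N/s^3$. So~\eqref{rep} gives $\Prep\le\e/s$.

Let $a_i\eq\E|(y^i\cap y^{i+1})\setminus U_{i-1}|$. This mean is unchanged if $y^{i+1}$ is replaced by any later codeword, so $\E|y^j\cap U_{j-1}|=\sum_{i<j}a_i$. Since the code is counting,
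\begin{equation}\label{cnt}
\sum_{i=1}^s(s+1-i)a_i=(s+1)w-\E|U_{s+1}|\le w+sw\Prep\le(1+\e)w .
\end{equation}
For $j\le(1-\e)s$ this implies $\E|y^j\cap U_{j-1}|\le2w/(\e s)$, and hence $\Pr\{|y^j\setminus U_{j-1}|\ge w'\}\ge1-\e$. Lemma 3 gives $a_j\ge(1-4\e)z_0e^{\beta_j}$ for these $j$. The left-hand side of~\eqref{cnt} is therefore at least
$$
(1-O(\e))\,s^2z_0\int_0^1ue^{\beta u}\,du\ge(1-O(\e))\,wd\int_0^1ue^{\beta u}\,du .
$$
By~\eqref{beta}, this exceeds $(1+\e)w$ for small $\e$, a contradiction. $\quad\square$

\medskip
The exact constants in~\eqref{main1} remain open. The upper and lower bounds differ by a factor of about $4.63$ for $\Rt(s)$ and about $1.41$ for $\Rc(s)$. Theorem 3 shows that the codes of Theorem 1 are asymptotically optimal when $s\tau$ is small, and their best rate occurs at $s\tau\approx0.41$. This suggests the following statement, which we have not proved.

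\head{Hypothesis} \textit{As $s\to\infty$, we have $\Rt(s)=(\kappa+o(1))s^{-3}\log_2e$.}

\end{document}
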